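# Local (λ−ω) Oscillator Control with a Common Clock: Convergence to the Globally Optimal Power Flow under an Exact Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that converters which share a clock can find the globally optimal power flow with no communication link and no network model, provided that its semidefinite relaxation is exact. The network is balanced and linear, keeps its full electromagnetic dynamics, and is fed by controllable current sources. Costs and constraints are imposed at the converter terminals. Each converter knows its own data and a distinct label, measures its own voltage without noise, and runs two (λ−ω) oscillators. Weak auxiliary currents make the network return the gradient of the Lagrangian and test its curvature. If the relaxation has a unique solution and this solution has rank one, every admissible trajectory approaches the global optimum in mean square, to an accuracy set by one gain. Under a nondegeneracy condition the error is uniformly small after a transient, and a fixed gain schedule drives it to zero. A hard current bound holds at all times. The time-scale separations in the proof are very conservative.

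## I. INTRODUCTION

Converter-based power systems are operated in two layers. Local controllers stabilize a given operating point. A central optimizer selects that point by solving the AC optimal power flow (OPF) problem, which is nonconvex and can have several local minima [2]. The second layer needs a network model and a link to every converter. We ask whether local controllers can do its work.

*a) Literature:* Dispatchable virtual oscillator control stabilizes a prescribed power flow almost globally, under bounds on the loading and the gains [3], [4]. Jouini, Tegling and Sun [1] proposed the (λ−ω) virtual oscillator control (VOC), in which the oscillator state is the converter current and every converter has an absolute angle reference. Its set-points must be supplied or computed from the network parameters. We use the model and architecture of [1], but none of its stability results.

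Feedback optimization removes the set-points, at other costs. The controllers of [5] reach the solution of the semidefinite relaxation by exchanging multipliers with a utility that holds the model. Saddle-point dynamics with neighbor communication converge locally [6]. Gradient controllers for dynamic plants need the sensitivity matrix and reach critical points [7]. The model-free method of [8] broadcasts measurements and is analyzed for a convex problem.

Without communication, the rules of [9] provably reduce the losses of radial networks. The controller of [10] is globally optimal for one converter on an infinite bus, and global convergence for several converters is left open there. A broad class of purely local voltage controllers can even fail to reach feasibility [11].

*b) Contributions:* We work with balanced linear networks, ideal current sources, exact clocks and measurements, labeled converters, and costs and constraints at the converter terminals.

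First, we show that the angle reference gives access to the adjoint of the network through the negative sequence. Second, we add a weak pilot oscillator that grows when the Lagrangian has sufficiently negative curvature. Together, the two oscillators act on the multipliers as a *global* minimizer of the nonconvex Lagrangian would. Third, we prove convergence to the global optimum from every admissible initial state of the full-order model. It holds in mean square if the relaxation has a unique solution of rank one, and pointwise if that solution is nondegenerate. Fixed gains give any desired accuracy, and scheduled gains give zero error. The number of states per converter does not depend on the network size. Fourth, we show that some auxiliary signal is necessary in general. We know of no earlier local, model-free controller with a guarantee of global optimality on nonconvex multi-converter problems.

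Several ingredients are borrowed. Gradients from a second experiment on a reciprocal system go back to the adjoint network [12] and underlie physical backpropagation [13], [14]. Auxiliary tones were used for load sharing in [15]. Eigenvector steps are a known tool in semidefinite programming [16]. Our Step 3 uses the regret inequality of [17] and primal averaging [18].

Section II states the problem and Section III gives the controller. Section IV proves the main result, and Section V applies it to an example with many local minima.

*c) Notation:* Vectors in the αβ-frame are written as complex numbers, with $j^2=-1$. The conjugate transpose is $x^H$, the 2-norm is $\|x\|$, and $\langle x,y\rangle=\operatorname{Re}x^Hy$. The $k$-th unit vector is $e_k$.

## II. CONTROL OBJECTIVES

### A. Network model

Consider converters labeled $1,\dots,n$ on a graph with incidence matrix $\mathcal B$. As in [1], each is a current source in parallel with a capacitor and a load:

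$$C\dot v=-Gv-\mathcal B i_O+i,\qquad L_O\,\dot i_O=-R_O\,i_O+\mathcal B^\top v. \tag{1}$$

Here $i\in\mathbb C^n$ is the input, $v$ the capacitor voltage and $i_O$ the line current. We allow $C,G,L_O,R_O$ to be arbitrary positive diagonal matrices. The stored energy shows that (1) is exponentially stable. Its frequency response from $i$ to $v$,

$$Z(\omega)=\big(G+j\omega C+\mathcal B(R_O+j\omega L_O)^{-1}\mathcal B^\top\big)^{-1},$$

is a symmetric matrix. Therefore

$$Z(-\omega)=Z(\omega)^H. \tag{2}$$

We write $Z=Z(\omega^*)$, where $\omega^*>0$ is the nominal frequency.

### B. Control objectives

For a current phasor $u\in\mathbb C^n$, let $T_ku=(u_k,(Zu)_k)^\top$ be the steady-state current and voltage of converter $k$. This converter owns finitely many real quadratic functions on $\mathbb C^2$,

$$p_\ell(x)=x^HH_\ell x+2\langle h_\ell,x\rangle+p_\ell(0),\qquad H_\ell=H_\ell^H,\quad \ell\in\mathcal Q_k .$$

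Active power, reactive power, and squared current and voltage magnitudes all have this form. Set $q_\ell(u)=p_\ell(T_ku)$. Each function has one of four roles, encoded by a set $\mathcal M_\ell$ and a number $\kappa_\ell$.

| Role | $\mathcal M_\ell$ | $\kappa_\ell$ |
|---|---|---|
| cost term $q_\ell$ | $\{1\}$ | 0 |
| cost term $q_\ell^2/2$ | $\mathbb R$ | 1 |
| constraint $q_\ell\le0$ | $[0,\infty)$ | 0 |
| constraint $q_\ell=0$ | $\mathbb R$ | 0 |

We call the entries of $\mu\in\mathcal M=\prod_\ell\mathcal M_\ell$ *prices*, and define

$$\mathcal L(u,\mu)=\sum_\ell\big(\mu_\ell q_\ell(u)-\tfrac12\kappa_\ell\mu_\ell^2\big),\qquad J(u)=\sup_{\mu\in\mathcal M}\mathcal L(u,\mu).$$

Thus $J(u)$ is the total cost if $u$ is feasible, and $+\infty$ otherwise. The OPF problem is to minimize $J$.

**Assumption 1.** The problem is feasible, and its constraints include a current limit $|u_k|^2\le I_k^2$ for every $k$.

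The minimum $J^*$ is then attained. The Lagrangian has the exact expansion

$$\mathcal L(u+\Delta,\mu)=\mathcal L(u,\mu)+2\langle g(u,\mu),\Delta\rangle+\Delta^HA(\mu)\Delta, \tag{3}$$

where $A(\mu)=\sum_k\sum_{\ell\in\mathcal Q_k}\mu_\ell T_k^HH_\ell T_k$ and

$$g(u,\mu)=f+Z^Ha,\qquad \begin{pmatrix}f_k\\ a_k\end{pmatrix}=\sum_{\ell\in\mathcal Q_k}\mu_\ell(H_\ell T_ku+h_\ell). \tag{4}$$

Dropping the $h_\ell$ from (4) gives $A(\mu)u$. The matrix $A(\mu)$ is indefinite in general.

The semidefinite relaxation [19], [20] replaces $uu^H$ by $uu^H+S$ with $S\succeq0$. It minimizes

$$\mathcal J(u,S)=\sup_{\mu\in\mathcal M}\big\{\mathcal L(u,\mu)+\operatorname{tr}A(\mu)S\big\}. \tag{5}$$

Let $u^*$ be a global minimizer of $J$. Our objective is to make

$$E(t)=\|i(t)-u^*e^{j\omega^*t}\|+\|v(t)-Zu^*e^{j\omega^*t}\|$$

small. Converter $k$ may use the time $t$, its voltage $v_k$, its label and its own functions $p_\ell$. It knows neither $Z$ nor $u^*$.

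## III. (λ−ω) VOC WITH A PILOT OSCILLATOR

### A. Control design

All gains are derived from one integer $N\ge2$. Set

$$s=N^{-14},\qquad \omega^z=\omega^*+s,\qquad \Omega=\{\pm\omega^*,\pm\omega^z\}.$$

A prime denotes the derivative in the slow time $\tau=s^7t$. Let $[\cdot]$ be the projection of $\mathbb C$ onto the disc of radius $N^2$. Let $\Pi_\ell$ be the projection onto $\mathcal M_\ell\cap[-N,N]$, and let $\mathcal M^N$ be the product of these intervals.

Converter $k$ chooses radii $I_k<r_k^*<r_k^{\max}$, which may be arbitrarily close. Its amplitude function is the positive part of the one in [1]:

$$\lambda_k(r)=\gamma_k\max\Big\{\frac r{r_k^*}-1,\,0\Big\},\qquad \gamma_k=\frac{N^2}{r_k^{\max}-r_k^*}.$$

Its states are the phasor $u_k$ of a *main oscillator*, the phasor $z_k$ of a *pilot oscillator*, its prices $\mu_\ell$, $\ell\in\mathcal Q_k$, and four demodulators

$$\dot m_{\omega,k}=s^4\big(e^{-j\omega t}v_k-m_{\omega,k}\big),\qquad\omega\in\Omega. \tag{6}$$

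Apart from the clock, these are $12+|\mathcal Q_k|$ real states. From them the converter forms

$$x_k^u=\begin{pmatrix}u_k\\ m_{\omega^*,k}\end{pmatrix},\quad x_k^z=\begin{pmatrix}z_k\\ m_{\omega^z,k}/s\end{pmatrix},\quad w_k^u=\frac{m_{-\omega^*,k}}{s^2},\quad w_k^z=\frac{m_{-\omega^z,k}}{s^2},$$

$$\begin{pmatrix}f_k^u\\ a_k^u\end{pmatrix}=\sum_{\ell\in\mathcal Q_k}\mu_\ell(H_\ell x_k^u+h_\ell),\qquad \begin{pmatrix}f_k^z\\ a_k^z\end{pmatrix}=\sum_{\ell\in\mathcal Q_k}\mu_\ell H_\ell x_k^z .$$

It injects the current

$$i_k=u_ke^{j\omega^*t}+s\,z_ke^{j\omega^zt}+s^2\big([a_k^u]e^{-j\omega^*t}+[a_k^z]e^{-j\omega^zt}\big). \tag{7}$$

Slow time is divided into *cycles* of length $2N^3$, each made of $N$ *slots* of length $2N^2$. The first half of a slot is a *seeding phase*, where we set $\chi=0$. The second half is a *test phase*, where $\chi=1$. The seed $\sigma_k$ equals $r_k^*/N^2$ in the $k$-th slot of each cycle and zero otherwise. The remaining dynamics are

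$$\begin{aligned}
u_k'&=-\lambda_k(|u_k|)u_k-[f_k^u+w_k^u],\\
z_k'&=-\chi\big(\lambda_k(|z_k|)z_k+[f_k^z+w_k^z]\big)+(1-\chi)(\sigma_k-z_k),\\
\mu_\ell'&=\Pi_\ell(\mu_\ell+s\hat y_\ell)-\mu_\ell,\\
\hat y_\ell&=p_\ell(x_k^u)-\kappa_\ell\mu_\ell+N^5\chi\,(x_k^z)^HH_\ell x_k^z .
\end{aligned} \tag{8}$$

A state is *admissible* if $|u_k|,|z_k|\le r_k^{\max}$ for all $k$ and $\mu\in\mathcal M^N$. The state $\xi=(v,i_O,m)$ of the network and the demodulators is unrestricted.

### B. Interpretation of the controller

*a) (λ−ω) VOC:* In the stationary frame, $u_ke^{j\omega^*t}$ is a (λ−ω) oscillator with voltage feedback, as in [1]. The prices take the place of the set-points.

*b) The common clock:* The only nonlocal term in the gradient (4), given the local voltages, is $Z^Ha$. By (2), this is the voltage caused by injecting $a$ in the negative sequence. This step needs a common angle. With phase offsets $\vartheta_k$ and $D=\operatorname{diag}(e^{j\vartheta_k})$, the network would return $D^2Z^HD^{-2}a$ instead.

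*c) The pilot:* At small amplitude the pilot follows $z'\approx-A(\mu)z$. It grows along directions of negative curvature, and its local products in $\hat y$ push the prices so as to remove that curvature. The amplitude function limits the growth, so no network-wide normalization is needed.

*d) Purely sinusoidal controllers:* Droop control and the oscillators of [1], [3] settle at a single balanced sinusoid. Such a steady state does not reveal whether it is optimal.

**Proposition III.1.** *Let $u^*$ be a local minimizer at which the gradients of the active constraints are linearly independent. Let $\mu^*$ be its multiplier, take $a$ from (4) at $(u^*,\mu^*)$, and set $v^*=Zu^*$. For a line $\{k,k'\}$ put $b=v_{k'}^*e_k-v_k^*e_{k'}$. Suppose that $a^HZb\ne0$, and that $b^\top Z\Delta\neq0$ for some $\Delta$ tangent to the active constraints. Then there are arbitrarily close networks (1) in which $u^*$ produces the same voltage $v^*$ but is not a local minimizer.*

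*Proof.* Replace $Z^{-1}$ by $Z_\epsilon^{-1}=Z^{-1}+\epsilon bb^\top$ with a small $\epsilon\in\mathbb C$. This is a small change of one line and of the shunts at its ends. Since $b^\top v^*=0$, we have $Z_\epsilon u^*=v^*$, so $f$, $a$ and the active set are unchanged. By linear independence, the new active constraints have tangent vectors $\Delta_\epsilon\to\Delta$. As $f+Z^Ha=0$, the derivative of the cost along $\Delta_\epsilon$ is

$$2\operatorname{Re}\,a^H(Z_\epsilon-Z)\Delta_\epsilon=-2\operatorname{Re}\big(\epsilon\,(a^HZb)(b^\top Z\Delta)\big)+o(|\epsilon|).$$

This is nonzero for small $\epsilon$ with a suitable argument. ∎

The hypotheses hold, for instance, for two connected converters with inactive limits and cost $|u_1-1|^2+|u_2|^2+|v_1|^2$. There $a^HZb=-|v_1^*|^2\,\overline{Z_{12}}\det Z\neq0$.

A local, model-free controller that rests at $u^*e^{j\omega^*t}$ in the first network sees identical signals in the second. It therefore has a non-optimal steady state there. This is why (7) contains auxiliary terms.

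## IV. STABILITY ANALYSIS

**Condition IV.1 (exactness).** The relaxation (5) has exactly one minimizer, and it has the form $(u^*,0)$.

**Condition IV.2 (nondegeneracy).** There is $\mu^*\in\mathcal M$ with $A(\mu^*)\succ0$ and $\min_u\mathcal L(u,\mu^*)=J^*$. The gradients of the constraints active at $u^*$ are linearly independent over $\mathbb R$.

Condition IV.2 implies Condition IV.1. Indeed, $\mathcal L(u^*,\mu^*)\le J^*$, so $u^*$ minimizes $\mathcal L(\cdot,\mu^*)$. Then (3) gives

$$\mathcal J(u,S)\ge J^*+(u-u^*)^HA(\mu^*)(u-u^*)+\operatorname{tr}A(\mu^*)S .$$

The usual OPF problem is invariant under rotations and has a reference bus with $|v_1|^2=V^2>0$. To fix the angle, add the cost term $\alpha|v_1-Ve^{j\theta^*}|^2$ with any $\alpha>0$. This is an angle feedback at one converter, and it does not change the optimal value. Condition IV.1 then holds if the usual relaxation has a unique solution of rank one. The first part of Condition IV.2 holds if the dual matrix has a one-dimensional complex kernel, which is the condition of Lavaei and Low [19].

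**Theorem IV.3.** *Consider (1) in closed loop with (6)–(8), under Assumption 1. Every admissible initial state gives a unique solution on $[0,\infty)$, which remains admissible and satisfies*

$$|i_k(t)|\le(1+N^{-14})\,r_k^{\max}+2N^{-26}\qquad\text{for all }k,\ t. \tag{9}$$

*Let $\tau_0=s^2\log(2+\|\xi(0)\|)$. There are constants $c,N_0$ and a sequence $\eta_N\to0$, independent of the initial state, such that the following holds for $N\ge N_0$.*

1. *Under Condition IV.1, the mean of $E^2$ over any slow-time interval of length $N^{18}$ in $[\tau_0,\infty)$ is at most $\eta_N$.*
2. *Under Condition IV.2, $E\le cN^{-1/2}$ for all $\tau\ge\tau_0+N^{18}$.*

The threshold $N_0$ depends on the network. Raising $N$ on a fixed schedule removes the need to know it.

**Corollary IV.4.** *Under Assumption 1, fix any $N_1\ge2$. Run (6)–(8) with $N=N_1,N_1+1,\dots$ in turn, each for a slow time $2N^{18}$, keeping the states and restarting the cycle at each switch. Then (9) holds with $N=N_1$. For every admissible initial state,*

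$$\frac1t\int_0^tE^2\to0\ \text{ under Condition IV.1},\qquad E(t)\to0\ \text{ under Condition IV.2}.$$

The proof has four steps.

- **Step 1:** The demodulators deliver $g(u,\mu)$ and $A(\mu)z$ with small errors, uniformly in time.
- **Step 2:** Over each cycle, the two oscillators together do as well as a global minimizer of $\mathcal L(\cdot,\mu)$.
- **Step 3:** The price dynamics then force the time averages to solve the relaxation.
- **Step 4:** Under Condition IV.2 the prices approach $\mu^*$, which gives the pointwise bound.

From now on, $c$ and the constants in $O(\cdot)$ depend only on the network, the OPF data and the radii. They may change from line to line. We take $N\ge n$ large in terms of these constants. We write $\Lambda(u)_k=\lambda_k(|u_k|)u_k$ and

$$\mathcal D=\{u:|u_k|\le r_k^*\text{ for all }k\},\qquad d(\mu)=\min_{u\in\mathcal D}\mathcal L(u,\mu).$$

The map $\Lambda$ vanishes on $\mathcal D$. Since $\lambda_k(|u_k|)>0$ only when $|u_k|>r_k^*$,

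$$\langle u-u^\circ,\Lambda(u)\rangle\ge0\qquad\text{for all }u\in\mathbb C^n,\ u^\circ\in\mathcal D. \tag{10}$$

### Step 1

The closed loop is locally Lipschitz in the state and piecewise continuous in time. The admissible discs are invariant because $\lambda_k(r_k^{\max})r_k^{\max}>N^2$ and $|\sigma_k|<r_k^{\max}$. The set $\mathcal M^N$ is invariant because it is convex and contains $\mu+\mu'$. Now (7) gives (9).

The stable system (1) thus has a bounded input, and (6) has unit gain. Hence $\|\xi(t)\|\le c(1+\|\xi(0)\|)$, and solutions exist for all time. These arguments apply to every $N\ge2$. They also give the rate bounds

$$\|u'\|,\ \|z'\|\le cN^2,\qquad\|\mu'\|\le cN. \tag{11}$$

**Lemma IV.5.** *Suppose that $i=\sum_{\omega\in\Omega}\varphi_\omega e^{j\omega t}+\delta$ for $t\ge t_1$, where the $\varphi_\omega$ are Lipschitz, $\|\varphi_\omega\|\le c$, $\|\dot\varphi_\omega\|\le b_1$ and $\|\delta\|\le b_2$. Then, for $t\ge t_1$, both $\|v-\sum_\omega Z(\omega)\varphi_\omega e^{j\omega t}\|$ and each $\|m_\omega-Z(\omega)\varphi_\omega\|$ are at most*

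$$c\,(s^3+s^{-4}b_1+b_2)+c\,(1+\|\xi(0)\|)\,e^{-s^4(t-t_1)}.$$

The proof is in the Appendix. Define the function

$$\mathcal K(\mu)=\mathcal L(u,\mu)+N^5\chi\,z^HA(\mu)z,$$

which is concave in $\mu$ and depends on time through $u$, $z$ and $\chi$.

**Lemma IV.6.** *For $\tau\ge\tau_0$,*

$$\begin{aligned}
u'&=-\Lambda(u)-g(u,\mu)+O(N^{-11}),\\
z'&=-\Lambda(z)-A(\mu)z+O(N^{-11})\quad\text{when }\chi=1,\\
\hat y&=\nabla\mathcal K(\mu)+O(N^{-7}).
\end{aligned} \tag{12}$$

*Moreover, $\|\hat y\|\le cN^5$, $\|\mu'\|\le cN^{-9}$ and $E\le c\|u-u^*\|+cs$.*

*Proof.* The slow time $\tau_0$ corresponds to $t_0=s^{-5}\log(2+\|\xi(0)\|)$. After a time $t_0/2$, the last term in Lemma IV.5 is below $s^3$. We apply that lemma twice.

First take $t_1=0$, $\varphi_{\omega^*}=u$ and $\varphi_{\omega^z}=sz$, and put the negative-sequence terms of (7) into $\delta$. By (11), we may take $b_1=cN^2s^7$ and $b_2=cN^2s^2$. Also $Z(\omega^z)=Z+O(s)$. For $t\ge t_0/2$ we obtain $v=Zue^{j\omega^*t}+O(s)$ and

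$$x_k^u=T_ku+O(N^2s),\qquad x_k^z=T_kz+O(N^2s). \tag{13}$$

This gives the claims on $E$ and $\hat y$. Since $\mu\in\mathcal M^N$, we also get $\|\mu'\|\le s\|\hat y\|\le cN^{-9}$.

Let $f^u_\circ,a^u_\circ,f^z_\circ,a^z_\circ$ be the values of $f^u,a^u,f^z,a^z$ when $x_k^u,x_k^z$ are replaced by $T_ku,T_kz$. They are $O(N)$, and by (11) their slow derivatives are $O(N^3)$. The projection $[\cdot]$ fixes their entries and is nonexpansive. By (13), they therefore differ from $f^u,[a^u],f^z,[a^z]$ by $O(N^3s)$.

Now take $t_1=t_0/2$ and add $\varphi_{-\omega^*}=s^2a^u_\circ$ and $\varphi_{-\omega^z}=s^2a^z_\circ$. The value of $b_1$ can be kept, and now $b_2=cN^3s^3$. Dividing the resulting bound by $s^2$ and using (2), we find for $t\ge t_0$ that

$$w^u=Z^Ha^u_\circ+O(N^3s),\qquad w^z=Z^Ha^z_\circ+O(N^3s).$$

By (4), $f^u+w^u$ and $f^z+w^z$ are within $O(N^3s)=O(N^{-11})$ of $g(u,\mu)$ and $A(\mu)z$. These two vectors are $O(N)$, so applying $[\cdot]$ does not increase the errors. ∎

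### Step 2

Consider a cycle that starts after $\tau_0$. Let $\mu^-$ and $\mu^+$ be the prices at its start and end, and let $\operatorname{av}$ denote the mean over the cycle. By Lemma IV.6,

$$\|\mu-\mu^-\|\le cN^{-6}\quad\text{throughout the cycle}. \tag{14}$$

The first two equations of (12) therefore hold with $\mu^-$ in place of $\mu$ and with errors $O(N^{-6})$.

**Proposition IV.7.** *On every such cycle, whatever the state at its start,*

$$\operatorname{av}\mathcal K(\mu^-)\le d(\mu^-)+c/N .$$

*Proof.* Write $A=A(\mu^-)$. Take any test phase and shift it to $[0,N^2]$. The preceding seeding phase gives $z(0)=\sigma+O(e^{-N^2})$, so $\|z(0)\|\le cN^{-2}$. By (10) with $u^\circ=0$,

$$\tfrac12(\|z\|^2)'\le-z^HAz+cN^{-6}.$$

Integration gives

$$\int_0^\tau z^HAz\le-\tfrac12\|z(\tau)\|^2+cN^{-4},\qquad0\le\tau\le N^2. \tag{15}$$

The cycle has length $2N^3$ and contains $N$ test phases. Hence

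$$\operatorname{av}\big(N^5\chi z^HAz\big)\le c/N. \tag{16}$$

*Case 1: all eigenvalues of $A$ are at least $-1/N$.* Let $u^\circ\in\mathcal D$ attain $d(\mu^-)$. By (3), followed by (12) and (10),

$$\mathcal L(u,\mu^-)-d(\mu^-)\le2\langle g(u,\mu^-),u-u^\circ\rangle+\frac cN\le-\big(\|u-u^\circ\|^2\big)'+\frac cN .$$

The derivative has mean $O(N^{-3})$. Adding (16) proves the claim.

*Case 2: $A\psi=-\beta\psi$ with $\|\psi\|=1$ and $\beta>1/N$.* Choose $k$ with $|\psi_k|\ge n^{-1/2}$, and consider the test phase of slot $k$. The component $\zeta=\psi^Hz$ starts with $|\zeta(0)|\ge N^{-2}/c$. As long as $z$ stays in $\mathcal D$, it obeys $\zeta'=\beta\zeta+O(N^{-6})$, so

$$|\zeta(\tau)|\ge e^{\beta\tau}\big(|\zeta(0)|-cN^{-5}\big)\ge e^{\tau/N}N^{-2}/c .$$

At $\tau=N^2$ this would exceed the norm of every point of $\mathcal D$. Thus $z$ first reaches the boundary of $\mathcal D$ at some $\tau_1\le N^2$. There $\|z(\tau_1)\|\ge r:=\min_kr_k^*$, and (15) yields

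$$\int_0^{\tau_1}z^HAz\le-r^2/2+cN^{-4}<0. \tag{17}$$

We show that the rest of the phase cannot cancel this amount. Let

$$\mathcal W(z)=z^HAz+2\sum_k\int_0^{|z_k|}\lambda_k(\rho)\rho\,d\rho .$$

Then $\mathcal W(z)\ge z^HAz$, with equality on $\mathcal D$. By (17), $\mathcal W$ is negative at some time in $[0,\tau_1]$. Put $y=Az+\Lambda(z)$. Since $z'=-y+O(N^{-6})$,

$$\mathcal W'=2\langle y,z'\rangle\le-2\|y\|^2+cN^{-6}\|y\|\le cN^{-12}.$$

Consequently $z^HAz\le cN^{-10}$ on $[\tau_1,N^2]$. The integral over this whole test phase is therefore at most $-r^2/2+cN^{-4}$. Using (15) for the other slots gives

$$\operatorname{av}\big(N^5\chi z^HAz\big)\le-r^2N^2/4+c/N .$$

On the other hand, $\mathcal L(u,\mu^-)-d(\mu^-)\le cN$, because $u$ is bounded and $\|\mu^-\|\le cN$. For large $N$ the sum of the two bounds is negative. ∎

### Step 3

Fix $\mu^\circ\in\mathcal M^N$. The point $\mu+\mu'$ is the projection of $\mu+s\hat y$ onto $\mathcal M^N$. Therefore

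$$\begin{aligned}
\big(\|\mu-\mu^\circ\|^2\big)'&\le\|\mu+\mu'-\mu^\circ\|^2-\|\mu-\mu^\circ\|^2\\
&\le2s\langle\mu-\mu^\circ,\hat y\rangle+s^2\|\hat y\|^2\\
&\le2s\big(\mathcal K(\mu)-\mathcal K(\mu^\circ)+cN^{-4}\big).
\end{aligned}$$

The last line uses Lemma IV.6, the bound $\|\mu-\mu^\circ\|\le cN$, and the concavity of $\mathcal K$. By (14) and $\|\nabla\mathcal K\|\le cN^5$, we have $|\mathcal K(\mu)-\mathcal K(\mu^-)|\le c/N$. Integrating over a cycle and applying Proposition IV.7 gives

$$\frac{\|\mu^+-\mu^\circ\|^2-\|\mu^--\mu^\circ\|^2}{4sN^3}+\operatorname{av}\mathcal K(\mu^\circ)\le d(\mu^-)+\frac cN . \tag{18}$$

Since $u^*\in\mathcal D$, we also have $d(\mu^-)\le\mathcal L(u^*,\mu^-)\le J^*$.

Take an interval as in part 1 of the theorem. For the rest of this step, let $\operatorname{av}$ be the mean over all complete cycles in that interval. Define

$$u_{\rm av}=\operatorname{av}u,\qquad S_{\rm av}=\operatorname{av}\big((u-u_{\rm av})(u-u_{\rm av})^H+N^5\chi zz^H\big)\succeq0 .$$

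Average (18) over these cycles. The first term telescopes to $O(N^2/(sN^{18}))=O(N^{-2})$. Expanding $\mathcal L$ around $u_{\rm av}$ by (3), we obtain

$$\mathcal L(u_{\rm av},\mu^\circ)+\operatorname{tr}A(\mu^\circ)S_{\rm av}\le J^*+c/N\qquad\text{for all }\mu^\circ\in\mathcal M^N. \tag{19}$$

Let $\mathcal P_N$ be the set of all pairs $(u,S)$ with $|u_k|\le r_k^{\max}$ and $S\succeq0$ that satisfy (19). These sets are closed and decrease with $N$. Large prices on the current limits give a fixed $\mu^\circ\in\mathcal M$ with $A(\mu^\circ)\succ0$, so $\mathcal P_N$ is compact for large $N$.

Every pair in $\bigcap_N\mathcal P_N$ has $\mathcal J(u,S)\le J^*$. Under Condition IV.1, the only such pair is $(u^*,0)$. By compactness, the maximum of $\|u-u^*\|^2+\operatorname{tr}S$ over $\mathcal P_N$ tends to zero. Finally,

$$\operatorname{av}\|u-u^*\|^2\le\|u_{\rm av}-u^*\|^2+\operatorname{tr}S_{\rm av}.$$

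The incomplete cycles fill a fraction $O(N^{-15})$ of the interval, and $u$ is bounded on them. With $E\le c\|u-u^*\|+cs$, this proves part 1.

### Step 4

Assume Condition IV.2. The Appendix shows that, for a constant $c_1>0$,

$$J^*-d(\mu)\ge\min\{\|\mu-\mu^*\|^2,1\}/c_1\qquad\text{for all }\mu\in\mathcal M. \tag{20}$$

For large $N$ we have $\mu^*\in\mathcal M^N$. Moreover, $\mathcal K(\mu^*)\ge J^*$ at all times. With $\mathcal V^\pm=\|\mu^\pm-\mu^*\|^2$, inequalities (18) and (20) give

$$\mathcal V^+\le\mathcal V^--4sN^3\big(\min\{\mathcal V^-,1\}/c_1-c_2/N\big).$$

Set $c_3=c_1(c_2+1)$ and take $N\ge c_3$. If $\mathcal V^-\ge c_3/N$, the cycle lowers $\mathcal V$ by at least $4sN^2$. Otherwise it raises $\mathcal V$ by at most $4c_2sN^2$. In both cases,

$$\mathcal V^+\le\max\{\mathcal V^-,c/N\}. \tag{21}$$

Initially $\mathcal V\le cN^2$. Thus $\mathcal V$ falls below $c_3/N$ within $c/s$ cycles, which take a slow time $cN^{17}$. From then on, (21) and (14) give $\|\mu-\mu^*\|\le cN^{-1/2}$.

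Let $\beta^*>0$ be the smallest eigenvalue of $A(\mu^*)$. Since $g(u,\mu^*)=A(\mu^*)(u-u^*)$, equations (12) and (10) imply

$$\tfrac12\big(\|u-u^*\|^2\big)'\le-\beta^*\|u-u^*\|^2+c\,\|u-u^*\|\big(\|\mu-\mu^*\|+N^{-11}\big). \tag{22}$$

One cycle later, and from then on, $\|u-u^*\|\le cN^{-1/2}$. The total slow time is below $\tau_0+N^{18}$ for large $N$. This proves part 2 and completes the proof of Theorem IV.3. ∎

*Proof of Corollary IV.4.* The sets $\mathcal M^N$ increase, so admissibility is preserved at each switch, and (9) follows. Hence $\xi$ and $E$ are bounded on $[0,\infty)$. The estimates above do not depend on the initial time. They apply to every late stage with $\tau_0=O(s^2)$, where constants may now depend on $\xi(0)$.

Under Condition IV.1, two intervals of length $N^{18}$ cover stage $N$ after $\tau_0$. The mean of $E^2$ over stage $N$ therefore tends to zero. This stage lasts a physical time $2N^{116}$, which is a vanishing fraction of the time elapsed before it. The first claim follows.

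Under Condition IV.2, apply Step 4 to stage $N-1$. It shows that stage $N$ starts with $\|\mu-\mu^*\|+\|u-u^*\|\le cN^{-1/2}$. By (11), $u$ and $\mu$ move by $O(N^2s^2)$ before $\tau_0$. By Lemma IV.6, $\mu$ moves by $O(N^{-6})$ in the rest of the first cycle. Then (21) and (14) keep $\|\mu-\mu^*\|$ of order $N^{-1/2}$ for the whole stage, and (22) does the same for $\|u-u^*\|$. By (7), $i-u^*e^{j\omega^*t}\to0$. The stability of (1) gives $E\to0$. ∎

**Remark 1.** We comment on the scope of the result.

1. The proof uses only the exponential stability of the linear system (1) and the identity (2). It also covers RLC networks with buses that have no converter.
2. For fixed $N$, the bounds hold from every admissible state. They apply anew after any disturbance that ends, with no reinitialization.
3. If the relaxation is not exact, we claim no convergence to a feasible point. Deciding AC feasibility is strongly NP-hard in general [21].
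4. Only the current bound (9) holds during transients. The other constraints are met in the sense in which $E$ becomes small. Line-flow limits are not covered, and constant-power loads must be converters that run the controller.
5. The settling time in part 2 is polynomial in the inverse accuracy, but our bound of order $N^{116}$ is far from practical. The exponents come from worst-case estimates and are not meant as a tuning rule.

## V. EXAMPLE

Consider a ring of $n\ge5$ converters with identical lines, and let $y_O>0$ be the real part of the line admittance at $\omega^*$. Write $v=Zu$ and $P_k=\operatorname{Re}(\overline{u_k}v_k)$. Minimize $\sum_kP_k+\alpha|v_1-1|^2$ subject to $|v_k|^2=1$ for all $k$. Choose the current limits large enough to be inactive whenever all $|v_k|=1$. Power balance gives

$$\sum_kP_k=\sum_kG_k|v_k|^2+y_O\sum_k|v_k-v_{k+1}|^2 .$$

Put the price $-G_k$ on the $k$-th voltage constraint and zero on the current limits. Then

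$$\mathcal L=\sum_kG_k+y_O\sum_k|v_k-v_{k+1}|^2+\alpha|v_1-1|^2 .$$

This function is strongly convex and is minimized at the feasible point $v=(1,\dots,1)^\top$. The constraint gradients there are independent, so Condition IV.2 holds.

The problem also has the rotating waves $v_k=e^{2\pi j\nu(k-1)/n}$ as critical points. In the voltage angles, the Hessian at such a wave is

$$2y_O\cos(2\pi\nu/n)\,\mathcal B\mathcal B^\top+2\alpha e_1e_1^\top .$$

It is positive definite for every integer $\nu$ with $0<|\nu|<n/4$. There are thus about $n/2$ strict local minima that are not global, and each attracts the gradient flow on the feasible set. By Corollary IV.4, the scheduled controller converges to the uniform voltage profile even when it starts exactly at one of these minima with the corresponding multipliers.

## VI. CONCLUSION

An absolute angle reference allows (λ−ω) oscillators to select their operating point as well as to hold it. On balanced linear networks with full electromagnetic dynamics, two oscillators per converter reach the global OPF optimum from every admissible state. Convergence is in mean square when the relaxation has a unique solution of rank one, and pointwise when that solution is nondegenerate. No network model or communication link is used. Practical time scales, measurement noise, clock errors and unbalanced networks remain to be studied.

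## APPENDIX

*Proof of Lemma IV.5.* Write (1) as $\dot x=\mathsf Fx+\mathsf Bi$, with $x=(v,i_O)$ and $\mathsf F$ Hurwitz. The deviation

$$\tilde x=x-\sum_{\omega\in\Omega}(j\omega I-\mathsf F)^{-1}\mathsf B\varphi_\omega e^{j\omega t}$$

obeys $\dot{\tilde x}=\mathsf F\tilde x+O(b_1+b_2)$. Hence $v=\sum_\omega Z(\omega)\varphi_\omega e^{j\omega t}+\tilde v$, where

$$\|\tilde v\|\le c(b_1+b_2)+c(1+\|\xi(0)\|)e^{-(t-t_1)/c}.$$

Next define

$$\tilde m_\omega=m_\omega-\sum_{\omega_1\in\Omega}\frac{s^4e^{j(\omega_1-\omega)t}}{s^4+j(\omega_1-\omega)}\,Z(\omega_1)\varphi_{\omega_1}.$$

The fractions have modulus at most one, so (6) gives

$$\dot{\tilde m}_\omega=-s^4\tilde m_\omega+s^4e^{-j\omega t}\tilde v+O(b_1).$$

For large $N$, the rate $s^4$ is less than half the decay rate in the bound on $\tilde v$. Variation of constants yields

$$\|\tilde m_\omega\|\le c(s^{-4}b_1+b_2)+c(1+\|\xi(0)\|)e^{-s^4(t-t_1)}.$$

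In the sum defining $\tilde m_\omega$, the term $\omega_1=\omega$ equals $Z(\omega)\varphi_\omega$. The other terms are $O(s^3)$, because distinct frequencies in $\Omega$ differ by at least $s$. ∎

*Proof of (20).* Let $\nu=\mu-\mu^*$, and suppose first that $\|\nu\|\le1$. Split $\nu$ into the entries $\nu_a$ of the constraints active at $u^*$ and the remaining entries $\nu_b$.

The price $\mu^*$ maximizes $\mathcal L(u^*,\cdot)$ on $\mathcal M$. Hence $\mu^*_\ell=q_\ell(u^*)$ for squared cost terms, and $\mu^*_\ell=0$ for inactive constraints. It follows that

$$J^*-\mathcal L(u^*,\mu)=\tfrac12\sum_\ell\kappa_\ell\nu_\ell^2+\sum_{\ell\text{ inactive}}\nu_\ell\,|q_\ell(u^*)|\ge\|\nu_b\|^2/c .$$

Here we used $0\le\nu_\ell\le1$ in the last sum, and $\nu_\ell=0$ whenever $\mathcal M_\ell=\{1\}$.

The point $u^*$ is interior to $\mathcal D$, and $g(u^*,\mu)$ and $A(\mu)$ are bounded for $\|\nu\|\le1$. Taking $\Delta=-\epsilon g(u^*,\mu)$ in (3), with a small fixed $\epsilon>0$, gives

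$$\mathcal L(u^*,\mu)-d(\mu)\ge\|g(u^*,\mu)\|^2/c .$$

Since $g(u^*,\mu^*)=0$, we have $2g(u^*,\mu)=\sum_\ell\nu_\ell\nabla q_\ell(u^*)$. Linear independence of the active gradients gives $\|\nu_a\|\le c(\|g(u^*,\mu)\|+\|\nu_b\|)$. Adding the two displayed inequalities proves (20) for $\|\nu\|\le1$.

The function $J^*-d$ is convex and nonnegative on $\mathcal M$, and it vanishes at $\mu^*$. It is therefore nondecreasing along rays from $\mu^*$, which covers $\|\nu\|>1$. ∎
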